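\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}

\title{Probable Event Constraints Are Invariant under Aggregation\\ Only for Elliptical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when probable event constrained optimization gives the same answer under different descriptions of the same uncertainty. A constraint that depends on $\xi\in\R^u$ only through a linear aggregate $A\xi$ can be enforced on the probable outcomes of $\xi$ or on those of $A\xi$. For $u\ge3$, we prove that the two families of constraints coincide for all $A$ if and only if the density of $\xi$ is elliptical with a strictly decreasing generator. Much less already forces ellipsoids. If the constraints can be matched for the aggregates of a single dimension $2\le k<u$ on an arbitrarily short interval of thresholds, then the convex hulls of the corresponding probable sets are ellipsoids. We assume a Lipschitz density with mild decay, but no convexity, symmetry or moments. In statistical terms, profiling and marginalizing produce the same contours in every linear parametrization only for elliptical densities.
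\end{abstract}

\section{Introduction}
\subsection{Background and motivation}
Before an optimization problem under uncertainty can be solved, someone has to decide which quantities make up the uncertain vector. The operator of a power grid may list the forecast error of every wind farm, or only the total errors of a few regions. When the constraints involve only the totals, both lists describe the same system, and the decision should not depend on the choice. A chance constraint has this property automatically.

Li \cite{Li1,Li2} proposed probable event constrained optimization (PECO) as an alternative to chance constraints. Its probable event constraint (PEC) must hold at every outcome whose probability, or density in the continuous case, reaches a threshold. Whether an outcome is probable depends, however, on the list. This paper finds the distributions for which that dependence can be removed by adjusting the threshold.

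\subsection{The studied problem}
Let $\xi\in\R^u$, $u\ge3$, have density $P$. The following assumption is in force throughout.

\medskip\noindent\textbf{Assumption 1.} \emph{$P$ is Lipschitz, and $|\nabla P(y)|\le C(1+|y|)^{-u}$ for almost every $y$.}
\medskip

\noindent It covers finite Gaussian mixtures, Student and Cauchy laws, and all Lipschitz densities with bounded support. It implies that $P$ vanishes at infinity. With $M=\max P$, the \emph{probable sets} of $\xi$ are the compact sets $\Xi_\alpha=\{P\ge\alpha\}$, $0<\alpha\le M$.

Let $A$ be a $k\times u$ matrix of rank $k$. The density $P_A$ of $A\xi$ is obtained by integrating $P$ over the fibers of $A$, and its probable sets are $\Xi^A_{\alpha'}=\{P_A\ge\alpha'\}$, $0<\alpha'\le\max P_A$. A constraint $g(x,A\xi)\le0$ on a decision $x$ then has two PEC versions:
\begin{subequations}\label{models}
\begin{align}
\textbf{Full model:}\quad&\mathcal X_{\rm P}(\alpha)=\{x\mid g(x,Ay)\le0\ \ \forall y\in\Xi_\alpha\},\\
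\textbf{Aggregated model:}\quad&\mathcal X^A_{\rm P}(\alpha')=\{x\mid g(x,w)\le0\ \ \forall w\in\Xi^A_{\alpha'}\}.
\end{align}
\end{subequations}
We call a linear image of a set, such as $A\Xi_\alpha$, a \emph{shadow} of that set.

\begin{definition}[on coherence]\label{def:coh}
Let $1\le k\le u-1$ and let $J\subseteq(0,M)$ be a nonempty open interval.
\begin{itemize}
\item $P$ is \textbf{$k$-coherent on $J$} if $A\Xi_\alpha$ is a probable set of $A\xi$ for every $A$ of rank $k$ and every $\alpha\in J$.
\item $P$ is \textbf{fully $k$-coherent} if, for every $A$ of rank $k$, the sets $A\Xi_\alpha$, $0<\alpha\le M$, are exactly the probable sets of $A\xi$.
\end{itemize}
\end{definition}
The matching threshold may depend on $A$ and $\alpha$ in any way.

\subsection{Related work}
Probable sets are known in statistics as highest density regions \cite{Hyndman}. The shadows $A\Xi_\alpha$ are the superlevel sets of the \emph{profile}
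\begin{equation}
m_A(w)=\max\{P(y)\mid Ay=w\}.
\end{equation}
Coherence therefore compares the two standard ways of eliminating nuisance parameters, maximization and integration \cite{BLW}. They are related asymptotically by Laplace's method \cite{TK}, and their disagreement is called a volume effect in applications \cite{GV}. That their contours agree for unimodal elliptical laws follows from the classical closure of these laws under linear maps \cite{FKN}. We know of no earlier converse. A characterization of similar form is due to Eaton \cite{Eaton}, who assumes that each linear form has conditional mean zero given any orthogonal one. Coherence concerns only the order of density values.

On the geometric side, Blaschke's theorem characterizes ellipsoids among convex bodies by planar shadow boundaries; see \cite{Soltan}. Gardner \cite{Gardner} studied measures whose one-dimensional marginals are uniform on the shadows of a convex body. Ilmavirta and Paternain \cite{IP} showed that a smooth strictly convex Euclidean domain carrying a function with constant nonzero X-ray transform is a ball. Theorem \ref{thm:shadows} below is closest to these results. It concerns arbitrary bounded open sets and allows the constant to depend on the direction.

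We borrow John's equation for the X-ray transform \cite{John}, the use of moment conditions \cite{Helgason}, and the cutoff functions of analytic regularity theory \cite[Section 8.4]{Hormander}. The nonlinear truncation of a solution is in the spirit of renormalization for transport equations \cite{DL}.

\subsection{Contributions}
First, $k$-coherence for one $k\ge2$ on any interval of thresholds forces the convex hulls of those probable sets to be ellipsoids (Theorem \ref{thm:ellipsoids}). Convexity is not assumed, so the result applies to the disconnected probable sets that motivated \cite{Li1}.

Second, full $(u-1)$-coherence holds exactly for elliptical densities with a strictly decreasing generator (Theorem \ref{thm:elliptical}). This identifies the distributions for which PECO is invariant under all linear aggregations.

Third, for independent parameters, $k$-coherence for one $k\ge2$ at all small thresholds characterizes the Gaussian law (Corollary \ref{cor:gauss}).

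\section{The PEC under Aggregation}
This section shows that coherence can fail in simple cases and relates it to the feasible sets \eqref{models}.

\subsection{An illustrative example of Definition \ref{def:coh}}
Let $P(y)=\frac18e^{-|y_1|-|y_2|-|y_3|}$ and $Ay=(y_1,y_2+y_3)$. The shadows of the probable sets are the squares $|w_1|+|w_2|\le r$, whereas
\[
P_A(w)=\tfrac18(1+|w_2|)e^{-|w_1|-|w_2|}.
\]
The values of $P_A$ at the vertices $(r,0)$ and $(0,r)$ differ by the factor $1+r$. Hence no square with $r>0$ is a probable set of $A\xi$.

The same density is fully $1$-coherent, since each one-dimensional marginal is even and strictly decreasing on $[0,\infty)$. The restriction $k\ge2$ in our theorems is therefore necessary.

\subsection{Relations between the full and aggregated models}
\begin{proposition}[on equality of the feasible sets]\label{pro:feasible}
The equality $\mathcal X_{\rm P}(\alpha)=\mathcal X^A_{\rm P}(\alpha')$ holds for every continuous constraint $g$ if and only if $A\Xi_\alpha=\Xi^A_{\alpha'}$.
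\end{proposition}

\begin{proposition}[on the matching threshold]\label{pro:G}
Let $k\ge2$ and let $P$ be $k$-coherent on $J$. The threshold that matches $\alpha\in J$ is
\begin{equation}\label{G}
G_A(\alpha)=\min_{y\in\Xi_\alpha}P_A(Ay).
\end{equation}
The function $G_A$ is strictly increasing, and $G_A(\alpha)\le P_A(w)\le G_A(\alpha+)$ whenever $m_A(w)=\alpha\in J$. If $P$ is fully $k$-coherent, then $G_A$ extends to a homeomorphism of $[0,M]$ onto $[0,\max P_A]$, and $P_A=G_A\circ m_A$.
\end{proposition}
The proofs are in Appendix A.

\section{Coherence on a Range of Thresholds: Ellipsoids}
The density $P_A$ mixes contributions from all levels of $P$. We first extract from coherence a property of each single level, and then determine the sets with that property.

\subsection{Separating the levels}
\begin{definition}[on consistent shadows]
A nonempty bounded open set $U\subset\R^{k+1}$ has \textbf{consistent shadows} if the following holds. Let $\pi,\pi':\R^{k+1}\to\R^k$ be linear surjections, and let $Y,Y'$ be uniform on $\pi U,\pi'U$. Whenever $\eta\cdot\pi z=\eta'\cdot\pi'z$ for all $z$, the variables $\eta\cdot Y$ and $\eta'\cdot Y'$ have the same law.
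\end{definition}
Write $U_\alpha=\{P>\alpha\}$.

\begin{proposition}[on the shadows of a single level]\label{pro:level}
Let $2\le k\le u-1$ and let $P$ be $k$-coherent on $J$. Then $BU_\alpha$ has consistent shadows for every $\alpha\in J$ and every linear surjection $B:\R^u\to\R^{k+1}$.
\end{proposition}
The proof is in Appendix B.1. As a function of $A$ and $w$, the marginal $P_A(w)$ satisfies John's equation. Under coherence, the part of $P_A$ between two matched thresholds satisfies the same equation. A thin part is nearly a multiple of the indicator of a shadow.

\subsection{The sets with consistent shadows}
\begin{theorem}[on consistent shadows]\label{thm:shadows}
If $k\ge2$ and $U\subset\R^{k+1}$ has consistent shadows, then $\conv U$ is an open ellipsoid.
\end{theorem}
The proof is in Appendix B.2. No regularity of $\partial U$ is needed, and $U$ may have infinitely many components. Combining the last two statements gives the first main result, as shown in Appendix B.3.

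\begin{theorem}[on the probable sets of a coherent density]\label{thm:ellipsoids}
Let $2\le k\le u-1$ and let $P$ be $k$-coherent on $J$. For every $\alpha\in J$, the set $\conv\Xi_\alpha$ is an ellipsoid, and $P=\alpha$ on its boundary.
\end{theorem}

\subsection{Discussion}
Theorem \ref{thm:ellipsoids} leaves two possibilities open. A probable set may have cavities inside its ellipsoid, which no shadow detects. The center and shape of the ellipsoid may also change with $\alpha$. The next section excludes both when $k=u-1$ and coherence is full.

\section{Coherence at All Thresholds: Elliptical Distributions}
\subsection{A mixture representation}
For an open ellipsoid $E=\{y\mid|S(y-c)|<1\}$, let $\tau_E$ be the probability density that is proportional to $(1-|S(y-c)|^2)^{-1/2}$ on $E$ and zero elsewhere. Its $(u-1)$-dimensional marginals are uniform on the shadows of $E$, because $\int_{-r}^r(r^2-t^2)^{-1/2}dt$ does not depend on $r$.

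\begin{proposition}[on the absence of cavities]\label{pro:mixture}
Let $P$ be fully $(u-1)$-coherent, and put $E_\alpha=\conv U_\alpha$. There is an atomless probability measure $\nu$ with full support in $(0,M)$ such that
\begin{equation}\label{mixture}
P=\int\tau_{E_\alpha}\,d\nu(\alpha)\quad\text{almost everywhere.}
\end{equation}
Moreover, $\Xi_\alpha=\overline{E_\alpha}$ for $0<\alpha<M$, and this ellipsoid depends continuously on $\alpha$.
\end{proposition}
The proof is in Appendix C.1.

\subsection{The characterization}
\begin{theorem}[on invariance under aggregation]\label{thm:elliptical}
The following are equivalent.
\begin{enumerate}
\item $P$ is fully $(u-1)$-coherent.
\item $P$ is fully $k$-coherent for every $1\le k\le u-1$.
\item $P(y)=\varphi(|S(y-c)|)$ for an invertible matrix $S$, a vector $c$, and a nonincreasing function $\varphi$ that is strictly decreasing where it is positive.
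\end{enumerate}
\end{theorem}
The proof is in Appendix C.2. It needs an argument beyond Section 3: for any strictly nested family of ellipsoids, the marginals of the mixture \eqref{mixture} are constant on the boundaries of their shadows. We use the fact that $P$ is also a mixture of the \emph{uniform} densities on the same ellipsoids. This yields a measure of their misalignment that cannot increase with the threshold and that tends to zero as the threshold tends to zero.

\section{Application to Independent Forecast Errors}
In the optimal power flow model of \cite[Section 5]{Li1}, the generator limits involve the renewable forecast errors only through their sum. Each line limit involves this sum and one more linear combination, fixed by the network. With $k-1$ monitored lines, the constraints thus depend on an aggregate of dimension at most $k$, and both models in \eqref{models} are available. For independent errors, one value of $k$ is enough to identify the distribution.

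\begin{corollary}[on independent parameters]\label{cor:gauss}
Suppose that $\xi_1,\ldots,\xi_u$ are independent, $2\le k\le u-1$ and $0<\alpha_0\le M$. Then $P$ is $k$-coherent on $(0,\alpha_0)$ if and only if $\xi$ is Gaussian.
\end{corollary}
The proof is in Appendix D. For any other independent errors satisfying Assumption 1, there are arbitrarily small thresholds at which some aggregate of dimension $k$ changes the PEC in a way that no new threshold corrects. A particular aggregate may still be harmless; deleting an independent coordinate is an example.

\section{Conclusion}
In dimension three or more, the PEC is invariant under linear aggregation exactly for elliptical densities with a strictly decreasing generator. For other densities, the list of uncertain parameters is part of the model and should be reported together with the threshold. The same theorem identifies the densities that have no volume effects in any linear parametrization.

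Two questions are not settled here. When coherence is assumed only for one $k\le u-2$, we obtain ellipsoids but do not prove that they are concentric and homothetic. We also do not know whether continuity of $P$ can replace Assumption 1 in Theorem \ref{thm:ellipsoids}.

\appendix
\section{Proofs in Section 2}
\subsection{Proof of Proposition \ref{pro:feasible}}
The full model imposes $g(x,w)\le0$ for $w\in A\Xi_\alpha$, so equality of the sets is sufficient. Conversely, take $x=(x_0,x')\in\R\times\R^k$ and $g(x,w)=x_0-|w-x'|^2$. Imposed on a nonempty compact set $K$, this constraint says $x_0\le\operatorname{dist}(x',K)^2$. Its feasible set therefore determines $K$. \qed

\subsection{Proof of Proposition \ref{pro:G}}
We introduce notation that is also used in Appendix B. Invertible linear changes of variables preserve Assumption 1 and coherence. We may thus write $y=(y',t,y'')\in\R^k\times\R\times\R^{u-k-1}$, with $Ay=y'$. For $v\in\R^k$, put $A_vy=y'-tv$ and
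\begin{equation}\label{pm}
\begin{aligned}
p(v,w)&=P_{A_v}(w)=\int P(w+tv,t,y'')\,dt\,dy'',\\
m(v,w)&=m_{A_v}(w)=\max_{t,y''}P(w+tv,t,y'').
\end{aligned}
\end{equation}
As a function of $(v,w)$, the integrand has Lipschitz constant at most $C(1+|(t,y'')|)^{1-u}$. This bound is integrable on $\R^{u-k}$ because $k\ge2$. Hence $p$ is finite and Lipschitz. Being also integrable in $w$, it vanishes as $|w|\to\infty$. Since $t$ is bounded on $\Xi_\varepsilon$, the function $\max(m,\varepsilon)$ is Lipschitz for each $\varepsilon>0$.

If $A\Xi_\alpha=\Xi^A_{\alpha'}$, then $P_A=\alpha'$ on the boundary of this compact set, which gives \eqref{G}. The continuous function $m_A$ takes every value in $(0,M]$. So the sets $A\Xi_\alpha=\{m_A\ge\alpha\}$ are strictly nested, and $G_A$ is strictly increasing. The remaining inequalities follow from
\begin{equation}\label{order}
m_A(w)\ge\gamma\iff P_A(w)\ge G_A(\gamma)\qquad(\gamma\in J).
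\end{equation}
Under full coherence, $G_A$ is an increasing bijection from $(0,M]$ onto $(0,\max P_A]$. It is therefore continuous with $G_A(0+)=0$, and $P_A=G_A\circ m_A$ follows. \qed

\section{Proofs in Section 3}
\subsection{Proof of Proposition \ref{pro:level}}
Only the kernels of $\pi$ and $\pi'$ matter in the definition of consistent shadows. Choose coordinates in which $By=(y',t)$, $\pi B=A_0$ and $\pi'B=A_{v_1}$. A linear form that factors through both maps is $\eta\cdot y'$ with $\eta\cdot v_1=0$. We use \eqref{pm} and write $G(v,\alpha)=G_{A_v}(\alpha)$. By \eqref{G}, $G$ is Lipschitz in $v$, uniformly for $\alpha$ in compact subsets of $J$.

\emph{Step 1: truncation.} John's equation
\begin{equation}\label{john}
\partial_{w_i}\partial_{v_j}p=\partial_{w_j}\partial_{v_i}p
\end{equation}
holds in the sense of distributions. For smooth compactly supported $P$ it follows by differentiating \eqref{pm}, and in general it follows by approximation in $L^1$.

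Fix a nonnegative $\psi\in C^1_c(J)$, extended by zero, and define the locally Lipschitz function
\[
q(v,w)=\psi(m)\,p-\int_0^{m}\psi'(s)G(v,s)\,ds .
\]
Integration by parts and Proposition \ref{pro:G} give
\begin{equation}\label{sandwich}
\int_{(0,m)}\psi\,dG(v,\cdot)\le q\le\int_{(0,m]}\psi\,dG(v,\cdot).
\end{equation}
In particular, $q(v,\cdot)$ has bounded support, locally uniformly in $v$. We show that $q$ also satisfies \eqref{john}.

\emph{Step 2: the derivative in $v$.} By the theorems of Rademacher and Fubini, almost every $v$ has the following properties. Fix such a $v$.
\begin{itemize}
\item For almost every $w$, the function $p$ is differentiable at $(v,w)$, and so is $m$ if $m(v,w)>0$.
\item The bounded vector field $w\mapsto\nabla_vp(v,w)$ has zero distributional curl.
\item The derivative $a(s)=\nabla_vG(v,s)$ exists for $s\in J$ outside a null set $Z$.
\end{itemize}
Add to $Z$ the countably many discontinuities of $G(v,\cdot)$. Then $p=G(v,m)$ wherever $m\in J\setminus Z$.

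Suppose that the maximum defining $m(v,w)>0$ is attained at $(t,y'')$. Then $m(v+h,w-th)\ge m(v,w)$ for all $h$, so $\nabla_vm=t\nabla_wm$ at points of differentiability. A Lipschitz function has zero gradient almost everywhere on the preimage of a null set. Hence $\nabla_wm$, and with it $\nabla_vm$, vanishes for almost every $w$ with $m\in Z$.

Now differentiate $q$ in $v$. If $m\notin Z$, the two terms containing $\nabla_vm$ cancel. If $m\in Z$, both vanish. For almost every $w$ we obtain
\[
\nabla_vq=\psi(m)\nabla_vp-R(m),\qquad R(\gamma)=\int_0^\gamma\psi'(s)a(s)\,ds .
\]

\emph{Step 3: the curl.} The functions $\psi(m)$ and $R(m)$ are Lipschitz in $w$. The product and chain rules give
\begin{equation}\label{curl}
\operatorname{curl}_w\nabla_vq=\psi'(m)\,\nabla_wm\wedge\bigl(\nabla_vp-a(m)\bigr),
\end{equation}
where the right side is read as zero when $\nabla_wm=0$. Consider a point of differentiability with $m=\gamma\in J\setminus Z$ and $\nabla_wm\ne0$. With $t$ as above, \eqref{G} gives
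\[
p(v+h,w-th)\ge G(v+h,\gamma),
\]
with equality at $h=0$. Thus $\nabla_vp-a(\gamma)=t\nabla_wp$. By \eqref{order}, $p$ has a nonnegative derivative in every $w$-direction in which $m$ has a positive derivative. So $\nabla_wp$ is parallel to $\nabla_wm$, and \eqref{curl} vanishes.

\emph{Step 4: a single level.} Let $\hat q(v,\eta)$ be the Fourier transform of $q$ in $w$. For $\eta\ne0$, Step 3 says that $\nabla_v\hat q(v,\eta)$ is parallel to $\eta$ for almost every $v$. Since $\hat q$ is locally Lipschitz in $v$,
\begin{equation}\label{slice}
\hat q(v_1,\eta)=\hat q(0,\eta)\qquad\text{whenever }\eta\cdot v_1=0 .
\end{equation}
As $k\ge2$, there are nonzero such $\eta$, and the identity extends to $\eta=0$ by continuity. So $q(v_1,\cdot)$ and $q(0,\cdot)$ have the same integral, and \eqref{slice} survives their normalization to probability densities.

Take $\psi\not\equiv0$ supported in $(\alpha,\alpha+\varepsilon)$. Then $\int\psi\,dG(v,\cdot)>0$. By \eqref{sandwich}, the quotient of $q$ by this number lies between the indicators of $\{m>\alpha+\varepsilon\}$ and $\{m>\alpha\}$. As $\varepsilon\to0$, the normalized density therefore converges in $L^1$ to the uniform density on $\{m(v,\cdot)>\alpha\}=A_vU_\alpha$. Passing to the limit in \eqref{slice} proves the proposition. \qed

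\subsection{Proof of Theorem \ref{thm:shadows}}
\emph{Step 1: a distribution with uniform mar\-gin\-als.} Let $U$ lie in the ball of radius $R$ about the origin. For a hyperplane $H$ through the origin, let $Y_H$ be uniform on the orthogonal projection of $U$ onto $H$. By consistency,
\[
\mu_j(\theta)=\mathbb E(\theta\cdot Y_H)^j\qquad(\theta\in H)
\]
does not depend on $H$. Since $k\ge2$, every affine line lies in some $H$. So $\mu_j$ is a polynomial of degree at most $j$ on every line. By interpolation in each coordinate, it is a polynomial.

The real and imaginary parts of any $\zeta\in\mathbb C^{k+1}$ also lie in a common $H$, and then $\mu_j(\zeta)=\mathbb E(\zeta\cdot Y_H)^j$. Hence
\[
\sum_j\frac{(-i)^j\mu_j(\zeta)}{j!}=\mathbb Ee^{-i\zeta\cdot Y_H}
\]
is entire and bounded in modulus by $e^{R|\operatorname{Im}\zeta|}$. By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hormander}, an entire function with this bound is the Fourier transform of a compactly supported distribution $T$. By construction, $T$ is real, and its image under each linear surjection $\pi$ onto $\R^k$ is the uniform law on $\pi U$. We do not need $T$ to be positive.

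\emph{Step 2: the first moment along the fibers.} Write the points of $\R^{k+1}$ as $z=(z',t_z)$, and denote the last coordinate function by $t$. Put
\[
\pi_vz=z'-t_zv,\qquad \kappa(v)=1/|\pi_vU|.
\]
For $z\in U$, choose $\rho>0$ with $z+(h,0)\in U$ for all $|h|\le2\rho$. For every $v$, the set $\pi_vU$ then contains the ball of radius $2\rho$ about $\pi_vz$. Call $\phi$ \emph{admissible} if it is a smooth even probability density on $\R^k$ supported in $\{|h|\le\rho\}$. For each admissible $\phi$,
\begin{equation}\label{kappa}
\langle T,\phi(\pi_v(\cdot-z))\rangle=\kappa(v).
\end{equation}
In particular, $\kappa$ is smooth.

If a test function $\chi$ is supported within distance $\rho$ of $\pi_{v_0}z$, then $\langle T,\chi\circ\pi_v\rangle=\kappa(v)\int\chi$ for $v$ near $v_0$. Differentiation gives
\[
-\langle tT,(\nabla\chi)\circ\pi_v\rangle=\nabla\kappa(v)\int\chi.
\]
So the image of $tT$ under $\pi_v$ has constant gradient $\nabla\kappa(v)$ on $\pi_vU$. On the component containing $\pi_vz$, this image is thus a function $w\mapsto\nabla\kappa(v)\cdot w+b(v,z)$. For each admissible $\phi$,
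\begin{equation}\label{b}
\langle tT,\phi(\pi_v(\cdot-z))\rangle=\nabla\kappa(v)\cdot\pi_vz+b(v,z).
\end{equation}

We claim that $\kappa$ and $b(\cdot,z)$ are real analytic. Let $\phi_N$ be the $N$-fold convolution of $N^k\phi(N\cdot)$, which is again admissible. Placing the derivatives on different factors gives $|\partial^\sigma\phi_N|\le C^{|\sigma|+1}N^{|\sigma|+k}$ for $|\sigma|<N$. Let $n_0$ be the order of $T$, and use $\phi_N$ with $N=j+n_0+1$. The $v$-derivatives of order $j$ of the left sides of \eqref{kappa} and \eqref{b} are then at most
\[
C_1^{j+1}N^{j+n_0+k}\le C_2^{j+1}j!,
\]
locally uniformly in $v$. The right sides do not depend on $\phi$, so the claim follows.

If $z,\tilde z\in U$ and $t_z\ne t_{\tilde z}$, then $\pi_{v_0}z=\pi_{v_0}\tilde z$ for some $v_0$. For $v$ near $v_0$, the two images lie in the same component of $\pi_vU$, so $b(v,z)=b(v,\tilde z)$. By analyticity this holds for all $v$. Points with equal last coordinates can be compared through a third point. Hence $b(v,z)=b(v)$ does not depend on $z$. Define, for all $z\in\R^{k+1}$,
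\[
\Lambda(v,z)=\nabla\kappa(v)\cdot\pi_vz+b(v)-\kappa(v)t_z .
\]

\emph{Step 3: a boundary identity.} We show that
\begin{equation}\label{boundary}
\Lambda(v,z_0)=0\quad\text{if }z_0\text{ maximizes }\theta\cdot\pi_vz\text{ on }\overline U\text{ for some unit vector }\theta.
\end{equation}
Take $z\in U$ and an admissible $\phi$. The function $\Phi(h)=\int_0^\infty\phi(h-s\theta)\,ds$ is smooth and nonnegative, and $\partial_\theta\Phi=\phi$. For $\delta\in\R$, put
\[
W(\delta)=\langle T,\Phi(\pi_{v+\delta\theta}(\cdot-z))\rangle .
\]
The images of $T$ are probability measures, so $W\ge0$. By \eqref{kappa} and \eqref{b}, $W'(\delta)=-\Lambda(v+\delta\theta,z)$. The function $\Phi$ vanishes where $\theta\cdot h<-\rho$, and its integral over each hyperplane orthogonal to $\theta$ is at most one. Consequently,
\[
\int_0^\delta\Lambda(v+s\theta,z)\,ds\le W(0)\le\kappa(v)\bigl(\theta\cdot\pi_v(z_0-z)+\rho\bigr).
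\]
Let $\rho\to0$ and then $z\to z_0$. We get $\int_0^\delta\Lambda(v+s\theta,z_0)\,ds\le0$ for both signs of $\delta$, which proves \eqref{boundary}.

\emph{Step 4: the ellipsoid.} Keep $v,\theta,z_0$ as in \eqref{boundary}, and let $w=\pi_vz_0$. If $h\perp\theta$, then $\theta\cdot\pi_{v+h}=\theta\cdot\pi_v$, so $\Lambda(v+h,z_0)=0$. Hence $\nabla_v\Lambda(v,z_0)$ is parallel to $\theta$. Eliminating $t_{z_0}$ by \eqref{boundary}, we find
\begin{align*}
\nabla_v\Lambda(v,z_0)&=(\nabla^2\kappa)w+\nabla b-2t_{z_0}\nabla\kappa\\
&=-\kappa^2\,\nabla^2(1/\kappa)\,w+\nabla b-2b\nabla\kappa/\kappa .
\end{align*}
The last expression is the gradient of a polynomial $Q_v(w)$ of degree at most two.

Let $K=\conv\overline U$. Taking convex combinations, we see that $\nabla Q_v$ is parallel to every outer normal at every point of $\partial(\pi_vK)$. So $Q_v$ is constant along Lipschitz curves in this boundary. Since $k\ge2$, it is constant on the whole boundary, and we normalize that constant to zero.

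Suppose that $\nabla^2(1/\kappa)(v)\ne0$. Then $Q_v\not\equiv0$, and after a change of sign $Q_v(w_0)<0$ at some interior point $w_0$ of $\pi_vK$. On each line through $w_0$, the polynomial has a zero on either side of $w_0$. Its quadratic part is therefore positive definite, and $\pi_vK=\{Q_v\le0\}$ is an ellipsoid.

The analytic function $1/\kappa$ is positive on $\R^k$. It is unbounded because $U$ contains a ball. It is thus not affine, and $\nabla^2(1/\kappa)\ne0$ on a dense set. By continuity, all $k$-dimensional shadows of $K$ are ellipsoids, and so all its planar shadows are ellipses.

A convex body whose planar shadows are all ellipses is an ellipsoid. Indeed, the odd part of its support function is linear on every plane, hence linear. The square of the even part satisfies the parallelogram law, hence is a quadratic form. Finally, $\conv U=\inter K$. \qed

\subsection{Proof of Theorem \ref{thm:ellipsoids}}
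Let $\gamma\in J$. By Proposition \ref{pro:level} and Theorem \ref{thm:shadows}, all $(k+1)$-dimensional shadows of $\conv U_\gamma$ are ellipsoids. By the last paragraph of Appendix B.2, so is $\conv U_\gamma$ itself.

For $\gamma<\alpha$ we have $\Xi_\alpha\subset U_\gamma\subset\Xi_\gamma$. As $\gamma\uparrow\alpha$, the compact sets $\Xi_\gamma$ decrease to $\Xi_\alpha$. Hence $\conv\Xi_\alpha$ is a Hausdorff limit of ellipsoids. It has nonempty interior, so it is an ellipsoid. Its boundary points are extreme, so they belong to $\Xi_\alpha$. They are also limits of points outside $\Xi_\alpha$. Thus $P=\alpha$ there. \qed

\section{Proofs in Section 4}
\subsection{Proof of Proposition \ref{pro:mixture}}
Put $C_\alpha=\conv\Xi_\alpha$ and $E_M=\emptyset$. By Appendix B.3, the sets $E_\alpha$ and $C_\alpha$ are ellipsoids for $\alpha<M$, and $C_M$ is a possibly degenerate ellipsoid. Also,
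\begin{equation}\label{limits}
C_\alpha=\bigcap_{\gamma<\alpha}E_\gamma,\qquad E_\alpha=\bigcup_{\gamma>\alpha}C_\gamma .
\end{equation}

\emph{Step 1: the representation.} Let $A$ have rank $u-1$. Since $\partial C_\gamma\subset\Xi_\gamma$ for $\gamma<M$, we have $A\Xi_\gamma=AC_\gamma$, and hence $AU_\alpha=AE_\alpha$.

Here $G_A$ is continuous, so \eqref{sandwich} gives
\[
\int q\,dw=\int\psi(\alpha)|AE_\alpha|\,dG_A(\alpha).
\]
This number is unchanged when $A$ is composed with an invertible map of $\R^{u-1}$. By \eqref{slice} at $\eta=0$, it does not depend on the kernel of $A$ either. So $d\nu(\alpha)=|AE_\alpha|\,dG_A(\alpha)$ is independent of $A$. This measure is atomless with full support, and
\[
P_A=G_A\circ m_A=\int\frac{\mathbf 1_{AE_\alpha}}{|AE_\alpha|}\,d\nu(\alpha).
\]
Thus $\nu$ has mass one, and the two sides of \eqref{mixture} have the same marginals. Their Fourier transforms agree, which proves \eqref{mixture}.

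\emph{Step 2: $\inter C_\gamma=E_\gamma$ for all $\gamma\in(0,M]$.} Suppose that this fails for some $\gamma$. Then $C_\gamma$ is nondegenerate, $P=\gamma$ on its boundary, and there are two distinct boundary points outside $\overline{E_\gamma}$. Define
\[
F=\int_{(0,\gamma)}\tau_{E_\alpha}\,d\nu(\alpha).
\]
This function is lower semicontinuous and at most $P$ almost everywhere. So $F\le P$ everywhere. It is strictly convex on $C_\gamma$, hence continuous in the interior. By \eqref{mixture}, $F=P$ on $\inter C_\gamma\setminus\overline{E_\gamma}$.

Restrict all functions to the line through the two points, with parameter $s$. The line meets $C_\gamma$ in $[a,b]$. For $\alpha<\gamma$, it meets $E_\alpha$ in $(a_\alpha,b_\alpha)\supset[a,b]$. On that interval, $\tau_\alpha=\tau_{E_\alpha}$ is a multiple of $((b_\alpha-s)(s-a_\alpha))^{-1/2}$.

Being convex and lower semicontinuous, $F$ is continuous on $[a,b]$, so $F(a)=F(b)=\gamma$. Its left derivative at $b$ is positive by strict convexity, and finite because $P$ is Lipschitz. Monotone convergence of the difference quotients gives
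\[
0<F'(b-)=\int_{(0,\gamma)}\tau_\alpha'(b)\,d\nu(\alpha)<\infty,
\]
with an absolutely convergent integral.

For $0<\delta<(b-a)/2$, let $S_\delta=\{\alpha<\gamma\mid b_\alpha\le b+\delta\}$. These sets decrease to the empty set as $\delta\to0$. For $\alpha\in S_\delta$,
\[
\frac{\tau'_\alpha(b)}{\tau_\alpha(b)}=\frac12\Bigl(\frac1{b_\alpha-b}-\frac1{b-a_\alpha}\Bigr)\ge\frac1{4\delta}.
\]
It follows that
\[
\int_{S_\delta}\bigl(\tau_\alpha(b)+\delta\tau'_\alpha(b)\bigr)\,d\nu\le5\delta\int_{S_\delta}\tau_\alpha'(b)\,d\nu=o(\delta).
\]
For the other $\alpha<\gamma$, convexity gives $\tau_\alpha(b+\delta)\ge\tau_\alpha(b)+\delta\tau'_\alpha(b)$. Hence, for small $\delta$,
\[
P(b+\delta)\ge F(b+\delta)\ge\gamma+\delta F'(b-)-o(\delta)>\gamma .
\]
This is impossible, because $b+\delta$ lies outside $C_\gamma$.

\emph{Step 3: conclusion.} Step 2 and \eqref{limits} show that $C_\alpha=\overline{E_\alpha}$ depends continuously on $\alpha\in(0,M)$, and that $C_M$ has empty interior. For $y\in E_\alpha\setminus C_M$, let $\gamma=\sup\{s\mid y\in E_s\}$, so that $\alpha<\gamma<M$. Then $y\in C_\gamma\setminus E_\gamma=\partial C_\gamma$, and $P(y)=\gamma>\alpha$. By continuity, $P\ge\alpha$ on $C_\alpha$. Thus $\Xi_\alpha=C_\alpha$. \qed

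\subsection{Proof of Theorem \ref{thm:elliptical}}
Assume statement 3. After affine changes of variables, $P(y)=\varphi(|y|)$ and $A$ is a coordinate projection. Both $m_A$ and $P_A$ are then continuous functions of $|w|$ that vanish at infinity. They are positive on the same set and strictly decreasing there. This gives statement 2, which contains statement 1.

Assume statement 1. By Proposition \ref{pro:mixture}, $P=\int_0^M\mathbf 1_{E_\alpha}\,d\alpha$. Fix $A$ of rank $u-1$. Then $P_A=\int_0^M\ell_\alpha\,d\alpha$, where $\ell_\alpha$ is the fiber integral of $\mathbf 1_{E_\alpha}$.

Fix $\gamma_0\in(0,M)$ and a line that meets $AE_{\gamma_0}$, with parameter $s$. For $\alpha\le\gamma_0$, the line meets $AE_\alpha$ in an interval $(c_\alpha-r_\alpha,c_\alpha+r_\alpha)$. These intervals are nested and depend continuously on $\alpha$. On the line, $\ell_\alpha(s)=L_\alpha(s-c_\alpha)$, where $L_\alpha(s)$ is a positive multiple of $(r_\alpha^2-s^2)_+^{1/2}$. We show that $c_\alpha$ is constant.

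For $\alpha<\gamma\le\gamma_0$, put
\[
\Delta_\alpha(\gamma)=\ell_\alpha(c_\gamma+r_\gamma)-\ell_\alpha(c_\gamma-r_\gamma).
\]
At both points $c_\gamma\pm r_\gamma$ we have $P_A=G_A(\gamma)$, and only the levels $\alpha<\gamma$ contribute. So $\int_0^\gamma\Delta_\alpha(\gamma)\,d\alpha=0$, and we may define
\begin{equation}\label{I}
I(\gamma)=\int_0^\gamma\Delta_\alpha(\gamma)_+\,d\alpha=\int_0^\gamma\Delta_\alpha(\gamma)_-\,d\alpha\le G_A(\gamma).
\end{equation}

Let $X_\alpha(r,d)=L_\alpha(r-d)-L_\alpha(r+d)$ for $r,d\ge0$ with $r+d\le r_\alpha$. This function is nondecreasing in $r$ because $L_\alpha$ is concave on $[-r_\alpha,r_\alpha]$. It is symmetric in $r$ and $d$ because $L_\alpha$ is even, so it is also nondecreasing in $d$. It is positive when $r,d>0$. Moreover,
\[
\Delta_\alpha(\gamma)_\pm=X_\alpha\bigl(r_\gamma,(c_\alpha-c_\gamma)_\pm\bigr).
\]

Let $\gamma<\gamma'\le\gamma_0$, so that $r_{\gamma'}\le r_\gamma$. If $c_{\gamma'}\ge c_\gamma$, then $\Delta_\alpha(\gamma')_+\le\Delta_\alpha(\gamma)_+$ for all $\alpha<\gamma$. If $c_{\gamma'}\le c_\gamma$, the same holds for the negative parts. In either case, one of the two expressions in \eqref{I} yields
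\[
I(\gamma')\le I(\gamma)+\int_\gamma^{\gamma'}|\Delta_\alpha(\gamma')|\,d\alpha .
\]
The ellipsoids vary continuously, and $\ell_{\gamma'}$ vanishes at $c_{\gamma'}\pm r_{\gamma'}$. The last integral is therefore $o(\gamma'-\gamma)$, uniformly on compact subsets of $(0,\gamma_0]$. Summation over fine partitions shows that $I$ is nonincreasing. But $I\ge0$, and $I(0+)=0$ by \eqref{I}. Hence $I\equiv0$, so $c_\alpha=c_\gamma$ for almost every $\alpha<\gamma$. By continuity, $c_\alpha$ is constant.

Thus, for $\alpha<\gamma$, every line that meets $AE_\gamma$ cuts chords with the same midpoint from $AE_\alpha$ and $AE_\gamma$. For an ellipsoid $\{(w-c)\cdot Q(w-c)<1\}$, the midpoints of the chords in direction $e$ fill a relatively open part of the hyperplane $Qe\cdot(w-c)=0$. These hyperplanes agree for our two ellipsoids for every $e$. So the ellipsoids have the same center and proportional matrices $Q$.

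This holds for every $A$ of rank $u-1\ge2$. The support functions of $E_\alpha$ and $E_\gamma$ therefore have the same odd part. The ratio of their even parts is constant on every plane through the origin, hence constant. So the $E_\alpha$ are concentric and homothetic, and $P(y)=\varphi(|S(y-c)|)$ with $\varphi$ nonincreasing. By Step 2 of Appendix C.1, $\varphi$ is not constant on any interval where it is positive. This is statement 3. \qed

\section{Proof in Section 5}
\subsection{Proof of Corollary \ref{cor:gauss}}
Gaussian densities are coherent by Theorem \ref{thm:elliptical}. Conversely, place a maximizer of $P$ at the origin. By independence and continuity, $P(y)=M\prod_ip_i(y_i)$ with continuous functions $0\le p_i\le p_i(0)=1$.

Fix $\alpha<\alpha_0$. The projection onto each coordinate axis maps $\Xi_\alpha$ into itself. It therefore maps $\conv\Xi_\alpha$, which is an ellipsoid by Theorem \ref{thm:ellipsoids}, into itself. So the two points of this ellipsoid with extreme $i$th coordinate lie on the $i$th axis. It follows that the ellipsoid has the form $\{\sum_iy_i^2/r_i^2\le1\}$. Also, $P=\alpha$ on its boundary.

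Choose distinct indices $i,j,l$. For $s_1^2+s_2^2\le1$, consider the boundary point with
\[
y_i=r_is_1,\qquad y_j=r_js_2,\qquad y_l=r_l(1-s_1^2-s_2^2)^{1/2},
\]
and all other coordinates zero. It shows that $p_i(r_is_1)p_j(r_js_2)=e^{H(s_1^2+s_2^2)}$ for a continuous function $H$ on $[0,1]$. Setting $s_1=0$ and $s_2=0$ in turn shows that $H$ is additive, hence linear. Therefore
\[
p_i(s)=e^{-c_is^2}\quad(|s|\le r_i),\qquad c_i=r_i^{-2}\log(M/\alpha)>0 .
\]
The constant $c_i$ is determined by $p_i$ near zero, so it does not depend on $\alpha$. Thus $r_i\to\infty$ as $\alpha\to0$, and every $p_i$ is Gaussian. \qed

\end{document}
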